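# Two-step accessibility for superquadratic Hamiltonian systems with applications to hybrid Monte-Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ergodicity proofs for hybrid Monte-Carlo by Cancès *et al.* and by Hartmann rest on joining two configurations by a trajectory of prescribed duration. We determine how far this is possible for $C^2$ potentials on $\mathbf R^n$ that are superquadratic in the sense of Ambrosetti and Rabinowitz. No symmetry, convexity, upper growth bound or smallness is assumed. For every $\tau>0$, any two configurations are joined by two consecutive trajectories of duration $\tau$ each. In fact, every ball is reached in its entirety from each point of some other ball. This yields a local minorization of the two-step transition kernel, both for the exact flow and, uniformly for small step-sizes, for the Metropolized Verlet scheme.

For the exact flow, the number two is optimal in every dimension $n\ge2$, including the plane, and even for uniformly convex potentials. We construct one such potential, with growth exponent slightly above two, for which every initial point and every duration leave an unbounded open set unreachable.

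## 1 Introduction

Let a mechanical system with unit masses move in $\mathbf R^n$ under a confining potential $V$, and suppose that we wish to sample its Gibbs measure

$$\mu(dq)=Z^{-1}\exp(-\beta V(q))\,dq. \tag{1.1}$$

By a *trajectory* we mean a solution of

$$\ddot q=-\nabla V(q). \tag{1.2}$$

It conserves the energy $E=\frac12|\dot q|^2+V(q)$. Fix a duration $\tau>0$, and let $F_q(p)$ be the position at time $\tau$ of the trajectory with initial data $(q,p)$. Schütte's stochastic Hamiltonian system [1] is the Markov chain

$$q_{j+1}=F_{q_j}(p_j), \tag{1.3}$$

where the $p_j$ are independent and Maxwell-distributed. Hybrid Monte-Carlo (HMC) [2] replaces $F_q$ by $N$ Verlet steps of size $h=\tau/N$ and adds a Metropolis test. Both chains preserve $\mu$.

**The accessibility problem** The configurations that the chain (1.3) can reach from $q$ in one step are those $q'$ for which (1.2) has a solution with $q(0)=q$ and $q(\tau)=q'$. This two-point problem is known as the Bolza problem. Cancès, Legoll and Stoltz [3] solve it by minimizing the action, for potentials that are bounded from above. Hartmann [4] uses the discrete action on constraint manifolds and drops the upper bound. In exchange he needs a short duration and nearby endpoints, and distant points are left to an unspecified number of iterations.

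It is natural to ask how many iterations are really needed. We study this question for potentials that satisfy the condition of Ambrosetti and Rabinowitz [5]: for some $\theta>2$,

$$0<\theta V(q)\le\langle q,\nabla V(q)\rangle\quad\text{for all sufficiently large }|q|. \tag{1.4}$$

The action is then unbounded in both directions, and minimization is of no use. The exponent $\theta=2$ has to be excluded, as the example $V=|q|^2/2$ with $\tau=\pi$ shows.

**Main objective** We show that the answer is two.

For every $V\in C^2(\mathbf R^n)$ satisfying (1.4), every $\tau>0$ and every ball, there is a second ball of the same radius such that the Bolza problem is solvable for all pairs of endpoints taken from the two balls (Theorem 3.4). Hence any two configurations are joined by two trajectories of duration $\tau$ with one momentum refreshment in between. The proof works with the discrete action and gives bounds that are uniform for small step-sizes (Corollary 3.5).

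One trajectory does not suffice if $n\ge2$. We construct a smooth, uniformly convex potential satisfying (1.4), with $\theta$ close to $2$, such that none of the maps $F_q$ is onto, whatever the duration (Theorem 4.5). All of its two-point problems have compact solution sets.

Throughout, the configuration space is flat. Curved constraint manifolds are not treated.

## 2 Hamilton's principle

Accessibility is relevant to sampling because of the following result [6, 7].

**Proposition 2.1** (Meyn & Tweedie, Tierney). *Let $P$ be a Markov kernel with invariant probability measure $\mu$. Suppose that for every $q$ and every Borel set $B$ with $\mu(B)>0$ there is a $j$ with $P^j(q,B)>0$. Then for every $f\in L^1(\mu)$ and $\mu$-almost every initial point, the time averages of $f$ converge almost surely to $\int f\,d\mu$.*

### 2.1 Two approaches towards the Bolza problem

**Bounded or small forces** Apart from minimization [3], one can use degree theory. Durmus, Moulines and Saksman [8] obtain irreducibility of HMC in this way when $\nabla V$ is globally Lipschitz and either grows sublinearly or $\tau$ is small. Perturbations of Gaussians are treated in [9]. The Lipschitz assumption excludes (1.4). For convex superquadratic potentials, Clarke and Ekeland [10] solve the Bolza problem when $\tau$ is small relative to the data.

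**Symmetry** For $n=1$ the superquadratic Bolza problem always has solutions [11]. In higher dimensions, Ekeland, Ghoussoub and Tehrani [12] find infinitely many solutions if $V$ is even and grows less than quartically. Bolle [13] removes the growth restriction; see also the survey [14]. These proofs start from the symmetric problem $q=q'=0$ and follow its minimax levels as the endpoints move.

Without evenness there are no such levels to start from. We shall produce a substitute by comparing two paths with a common, free endpoint.

### 2.2 Action and energy

Condition (1.4) implies $V(q)\ge c|q|^\theta$ for large $|q|$. After adding a constant to $V$ we may therefore assume that

$$V\ge0,\qquad V\ge|q|^2-C_0,\qquad\langle q,\nabla V\rangle\ge\theta V-C_0\quad\text{on }\mathbf R^n. \tag{2.1}$$

The action of a trajectory is $\mathcal A=\int_0^\tau(\frac12|\dot q|^2-V)\,dt$. Clearly $\mathcal A\le\tau E$.

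**Lemma 2.2.** *There is a constant $C_1=C_1(\theta,C_0,\tau)$ such that every trajectory of a potential satisfying (2.1) obeys*
$$E\le C_1\left(1+\max(\mathcal A,0)+|q(0)|^2+|q(\tau)|^2\right).$$

*Proof.* Multiplying (1.2) by $q$ and integrating gives
$$\int_0^\tau|\dot q|^2dt\ge\theta\int_0^\tau V\,dt-C_0\tau-(|q(0)|+|q(\tau)|)\sqrt{2E}.$$
Insert $\int|\dot q|^2=\tau E+\mathcal A$ and $2\int V=\tau E-\mathcal A$. Then
$$(\theta/2-1)\tau E\le(\theta/2+1)\mathcal A+C_0\tau+(|q(0)|+|q(\tau)|)\sqrt{2E},$$
and the assertion follows. □

### 2.3 The discrete action

For a path $x=(x_0,\dots,x_N)$ and $h=\tau/N$, the discrete action [15] is

$$S(x)=\sum_{j=0}^{N-1}\left(\frac{|x_{j+1}-x_j|^2}{2h}-\frac h2\big(V(x_j)+V(x_{j+1})\big)\right).$$

Let $\nabla'S$ be its gradient with respect to the interior nodes. A *discrete trajectory* is a zero of $\nabla'S$, i.e., a solution of the Verlet recursion

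$$x_{j+1}-2x_j+x_{j-1}=-h^2\nabla V(x_j). \tag{2.2}$$

The initial and final momenta of a path are $p^-=-\partial S/\partial x_0$ and $p^+=\partial S/\partial x_N$. Since $V$ is superquadratic, for fixed $h$ and any $C$,

$$\{x:\ |x_0|+|x_N|\le C,\ S(x)\ge-C\}\quad\text{is compact.} \tag{2.3}$$

**Lemma 2.3.** *Let $V$ satisfy (2.1) and $|\nabla V|=o(V)$ at infinity. Consider discrete trajectories with $h\to0$, bounded endpoints and $S$ bounded from above. Then a subsequence converges uniformly to a trajectory. Moreover, $S$ converges to its action and $p^\mp$ to its initial and final velocities.*

*Proof.* Let $l_j$ interpolate the endpoints linearly, let $\mathcal K=\sum|x_{j+1}-x_j|^2/2h$, and fix $\theta'\in(2,\theta)$. Multiply (2.2) by $x_j-l_j$ and sum by parts. This gives
$$2\mathcal K\ge h\sum_{j=1}^{N-1}\langle\nabla V(x_j),x_j-l_j\rangle\ge\theta'(\mathcal K-S)-C$$
with $C$ independent of $h$. Hence $\mathcal K$ is bounded, and so are the nodes. By (2.2), the first and second difference quotients are bounded too. The Arzelà–Ascoli theorem completes the proof. □

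## 3 Accessibility in two steps

In this section $V\in C^2(\mathbf R^n)$ satisfies (2.1), and a radius $k\ge1$ is given.

The idea is as follows. The difference of the actions of two paths with a common endpoint is a nondegenerate quadratic form in suitable coordinates. A cutoff turns this form into a functional with a barrier that no deformation can avoid. If unsolvable two-point problems occurred everywhere, we could use them to build a deformation that does avoid it.

Finite-dimensional functionals of this kind go back to Chaperon [16] and Viterbo [17]. The cutoff is a generating family that is linear at infinity, as in [18]. The transport of endpoints in Lemma 3.3 is Bolle's device [13]. The patching in that lemma is modelled on local-to-global estimates in microlocal sheaf theory [19]. No result of these papers is needed.

### 3.1 Choice of scales

Fix a smooth function $\phi$ on $\mathbf R^n\times\mathbf R$ such that $\phi(u,z)=z$ unless $|u|<1$ and $|z|<2$, and such that

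$$\phi(0,0)=0,\qquad\phi(0,1)=-1,\qquad\phi(0,z)\le0\ \text{ for }z\le1.$$

For a radius $r\ge k$, to be fixed below, put

$$\lambda^2=r^2+\max_{|q|\le r}V,\qquad Q(y,z)=\lambda r\,\phi(y/r,z).$$

Note that $\lambda\ge r\ge1$. The constants $C_2,\dots,C_5$ below depend only on $n,\tau,\theta,C_0$ and $\phi$. They are valid for every potential that satisfies (2.1) and equals $V$ on $\{|q|\le r\}$.

A trajectory with $|q(0)|\le r$ and $|\dot q(0)|\le\lambda\sup|\nabla\phi|$ has energy $O(\lambda^2)$. Hence there is a $C_2\ge1$ such that every such trajectory satisfies

$$|q(\tau)|\le C_2\lambda/2,\qquad\mathcal A+Q(q(0),z)\le C_2\lambda^2/2\quad\text{for }|z|\le2. \tag{3.1}$$

Put $C_3=C_2+2+\sqrt n$. By Lemma 2.2 there is a $C_4$ such that

$$|q(0)|\le k,\quad|q(\tau)|\le C_3\lambda,\quad\mathcal A\le C_3\lambda^2\quad\Longrightarrow\quad E\le C_4\lambda^2. \tag{3.2}$$

We now set

$$\Pi=(\sqrt{2C_4}+1)\lambda,\qquad C_5=(\sqrt{2C_4}+1)(2+\sqrt n)+1,\qquad r=2^{n+2}C_5k.$$

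**Truncation** Choose $L\ge r$ with $L^2>C_4\lambda^2+C_0$. Let $\chi=\chi(|q|)$ be smooth and nondecreasing, equal to $0$ for $|q|\le L$ and to $1$ for $|q|\ge L+1$. Put
$$\tilde V=(1-\chi)V+\chi\Lambda|q|^\theta,\qquad\Lambda=1+\max_{|q|\le L+1}V.$$
We have $\Lambda|q|^\theta\ge V$ wherever $\chi'\ne0$. Hence $\tilde V$ satisfies (2.1) with the same constants, and Lemma 2.3 applies to it. Its trajectories of energy at most $C_4\lambda^2$ stay in $\{|q|<L\}$. From now on $S$ is formed with $\tilde V$.

For all sufficiently small $h$ the following two statements hold.

1. Every discrete trajectory with $|x_0|\le k$, $|x_N|\le C_3\lambda$ and $S\le C_3\lambda^2$ stays in $\{|q|<L\}$ and has $|p^\pm|\le\Pi$.
2. Every discrete trajectory $y$ with $|y_0|\le r$ and $|p^-|\le\lambda\sup|\nabla\phi|$ satisfies $|y_N|<C_2\lambda$ and $S(y)+Q(y_0,z)<C_2\lambda^2$ for $|z|\le2$.

The first follows from Lemma 2.3 and (3.2). The second follows from (3.1), because the Verlet scheme converges uniformly on compact sets of initial data. We fix such an $h$.

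### 3.2 A functional on pairs of paths

Let $\mathcal M$ be the space of triples $(x,y,z)$, where $z\in\mathbf R$ and $x,y$ are paths with $x_0=0$ and $x_N=y_N$. Define

$$\Theta(y,z)=S(y)+Q(y_0,z),\qquad\Xi(x,y,z)=S(x)-\Theta(y,z).$$

**Lemma 3.1.** *There is a compact set $\mathcal D\subset\mathcal M$ on which $\Xi\le0$, with the following property. Let $H_t:\mathcal D\to\mathcal M$, $0\le t\le1$, be a homotopy that starts at the inclusion and satisfies*
$$\Xi(H_tw)\le\Xi(w)+\lambda r/2\quad\text{for all }t\text{ and }w. \tag{3.3}$$
*Then $\Xi(H_1w)\ge0$ for some $w\in\mathcal D$.*

*Proof.* Put $d_j=x_j-y_j$, so that $d_N=0$ and $d_0=-y_0$. Then $(x_1,\dots,x_N,d_0,\dots,d_{N-1},z)$ are coordinates on $\mathcal M$. By the fundamental theorem of calculus,
$$\Xi=\sum_{j=0}^{N-1}\langle d_j,G_j\rangle-Q(0,z),$$
where
$$G_j=\int_0^1\Big(\frac{\partial S}{\partial x_j}(x-sd)+\delta_{j0}\nabla_yQ(-sd_0,z)\Big)ds.$$
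Each $G_j$ equals $-x_{j+1}/h$ plus a continuous function of $d$, $z$ and $x_1,\dots,x_j$. This system is triangular, so $(G,d,z)$ are global coordinates as well. With $u=(G+d)/2$ and $v=(G-d)/2$ we obtain
$$\Xi=|u|^2-|v|^2-\lambda r\,\phi(0,z).$$

Let $\mathcal D=\{u=0,\ z=0,\ |v|^2\le\lambda r\}$. Write $v_t(w)$ and $z_t(w)$ for the coordinates of $H_tw$, and choose $Z>0$ with $z_t(w)>-Z$ throughout. Consider the maps
$$\mathcal D\times[-Z,1]\ni(w,s)\longmapsto(v_t(w),\,z_t(w)-s).$$
At a zero we have $v_t=0$ and $z_t\le1$, hence $\Xi(H_tw)\ge0$.

There is no zero on the boundary. For $w\in\partial\mathcal D$, (3.3) gives $\Xi(H_tw)\le-\lambda r/2$. At $s=1$ we would have $\Xi(H_tw)\ge\lambda r$, contrary to (3.3). The value $s=-Z$ is excluded by the choice of $Z$.

At $t=0$ the map is $(v,s)\mapsto(v,-s)$, which has degree $\pm1$. Thus there is a zero at $t=1$. □

### 3.3 Two deformations

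Let $\Omega=\{(y,z):\ \Theta\ge C_2\lambda^2\ \text{or}\ |y_N|\ge C_2\lambda\}$.

**Lemma 3.2.** *There is a homotopy $\zeta_t$ of the space of pairs $(y,z)$, starting at the identity, that preserves $y_N$, does not decrease $\Theta$, and satisfies $\Theta\circ\zeta_1=\Theta+\lambda r$ on $\Omega$.*

*Proof.* Let $\nabla''$ be the gradient with respect to $(y_0,\dots,y_{N-1},z)$. At a zero of $\nabla''\Theta$ we have $\partial_zQ=0$, so $|y_0|<r$ and $|z|<2$. Moreover, $y$ is then a discrete trajectory with $p^-=\nabla_yQ$. By statement 2 of Section 3.1, the closed set $\Omega$ contains no such zero.

Choose a smooth function $\sigma_1$ with values in $[0,1]$ that equals $1$ on $\Omega$ and vanishes near these zeros. Choose a smooth, compactly supported $\sigma_2(y_0,z)$ with values in $[0,1]$ that equals $1$ for $|y_0|\le r$, $|z|\le2$. The vector field
$$Y=\lambda r\,\sigma_1\sigma_2\frac{\nabla''\Theta}{|\nabla''\Theta|^2}+(1-\sigma_2)\,\partial_z$$
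satisfies $Y\Theta\ge0$ everywhere and $Y\Theta=\lambda r$ on $\Omega$. By (2.3), $Y$ is bounded along each forward orbit, so its forward flow is complete. The set $\Omega$ is forward invariant, and we take $\zeta_t$ to be this flow. □

Let $\mathcal C$ be the finite set of all $c\in\mathbf Z^n$ such that $|c-q|_\infty<1$ for some $q$ with $|q|\le C_2\lambda+1$. Put
$$\mathcal X=\{x:\ x_0=0,\ |x_N|\le C_2\lambda+1,\ S(x)\le C_2\lambda^2+1\}.$$

**Lemma 3.3.** *Suppose that for each $c\in\mathcal C$ there are points $q_c,q_c'$ with $|q_c|\le k$ and $|q_c'-c|\le k$ that are not the endpoints of any discrete trajectory with $S\le C_3\lambda^2$. Let $B>0$ and $\hat S=\max(S,-B)$. Then there is a homotopy $\eta_t$, defined on $\mathcal X$ and starting at the inclusion, that preserves both endpoints and satisfies*
$$\hat S(\eta_tx)\le\hat S(x)+\lambda r/2,\qquad\hat S(\eta_1x)\le-B+\lambda r/2.$$

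*Proof.* We first describe how to move the endpoints. By (2.3), the set
$$\mathcal W=\{|x_0|\le k,\ |x_N|\le C_3\lambda,\ -B-1\le S\le C_3\lambda^2\}$$
is compact. At the zeros of $\nabla'S$ in $\mathcal W$ we have $|p^\pm|\le\Pi$, and $(2k+\sqrt n)\Pi<C_5k\lambda$. Hence there is an $M>0$ such that
$$(2k+\sqrt n)\max(|p^-|,|p^+|)-M|\nabla'S|^2\le C_5k\lambda\quad\text{on }\mathcal W.$$

Let $\sigma$ be a smooth cutoff that equals $1$ on $[-B,\infty)$ and $0$ on $(-\infty,-B-1]$. For $|\alpha|+|\alpha'|\le2k+\sqrt n$, let $\Gamma_s^{\alpha,\alpha'}$ be the flow in which $x_0$ moves with velocity $\alpha$, $x_N$ moves with velocity $\alpha'$, and the interior nodes move with velocity $-M\sigma(S)\nabla'S$. This flow exists as long as $|x_0|\le k$, $|x_N|\le C_3\lambda$ and $S\le C_3\lambda^2$. During that time $\hat S$ increases at rate at most $C_5k\lambda$.

Next fix $c\in\mathcal C$. Consider paths with
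$$x_0=0,\quad|x_N|\le C_2\lambda+1,\quad|x_N-c|_\infty\le1,\quad S\le C_2\lambda^2+1+\lambda r/2.$$
Put $\alpha=q_c$ and $\alpha'=q_c'-x_N$, and abbreviate $\Gamma_s^\pm=\Gamma_s^{\pm\alpha,\pm\alpha'}$. The path $\Gamma_1^+x$ has endpoints $q_c,q_c'$. By hypothesis, $\nabla'S$ does not vanish on the part of $\mathcal W$ with these endpoints. So there is a time $t_c$, independent of $x$, after which $\Gamma^{0,0}$ has brought $\hat S$ down to $-B$.

Let $\eta^c$ be the concatenation of the two homotopies
$$s\mapsto\Gamma_s^-\Gamma_s^+x\quad(0\le s\le1),\qquad t\mapsto\Gamma_1^-\Gamma_t^{0,0}\Gamma_1^+x\quad(0\le t\le t_c),$$
reparametrized by $[0,1]$. It preserves the endpoints, raises $\hat S$ by at most $2C_5k\lambda$, and ends with $\hat S\le-B+C_5k\lambda$. The choice of $C_3$ ensures that all the paths involved stay in the range where the flows exist.

Finally, choose continuous functions $\chi_c$ with values in $[0,1]$ such that $\chi_c(q)=1$ for $|q-c|_\infty\le1/2$ and $\chi_c(q)=0$ for $|q-c|_\infty\ge1$. Let $\eta_t$ be the composition, in a fixed order, of the maps $x\mapsto\eta^c_{t\chi_c(x_N)}x$, each extended by the identity.

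At most $2^n$ of these maps act on a given path. The total increase of $\hat S$ is thus at most $2^{n+1}C_5k\lambda=\lambda r/2$. For $t=1$ at least one of them is run to its end, which gives the second inequality. □

### 3.4 Two-step accessibility

The three lemmas together give our first result.

**Theorem 3.4.** *Let $V\in C^2(\mathbf R^n)$ satisfy (1.4), and let $\tau>0$ and $k\ge1$. There are constants $\Pi$ and $h_0$ and a finite set $\mathcal C\subset\mathbf R^n$ with the following properties.*

1. *For each $h=\tau/N\le h_0$ there is a $c\in\mathcal C$ such that any $q,q'$ with $|q|\le k$ and $|q'-c|\le k$ are the endpoints of a discrete trajectory with $|p^\pm|\le\Pi$.*
2. *There is a $c\in\mathcal C$ such that any $q,q'$ with $|q|\le k$ and $|q'-c|\le k$ are the endpoints of a trajectory of duration $\tau$ with speed at most $\Pi$.*

*In particular, any two points of $\mathbf R^n$ are joined by two consecutive trajectories of duration $\tau$.*

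*Proof.* We show that the hypothesis of Lemma 3.3 is false. Assume that it holds, and choose $B$ so large that $S(x)\ge-B$ and $\Theta>-B+\lambda r/2$ on $\mathcal D$.

Let $\kappa:\mathcal D\to[0,1]$ be continuous, equal to $1$ where $(y,z)\notin\Omega$, and supported in $\{\Theta\le C_2\lambda^2+1,\ |x_N|\le C_2\lambda+1\}$. Since $S(x)\le\Theta$ on $\mathcal D$, we have $x\in\mathcal X$ on the support of $\kappa$. For $w=(x,y,z)\in\mathcal D$ define
$$H_tw=\big(\eta_{t\kappa(w)}x,\ \zeta_t(y,z)\big),$$
where $x$ is left unchanged if $\kappa(w)=0$. This homotopy takes values in $\mathcal M$ and satisfies (3.3).

If $(y,z)\in\Omega$, then $\Theta$ gains $\lambda r$, so that $\Xi(H_1w)\le-\lambda r/2$. Otherwise $\kappa(w)=1$, and $S(\eta_1x)\le-B+\lambda r/2<\Theta$. In both cases $\Xi(H_1w)<0$, which contradicts Lemma 3.1.

Hence for some $c\in\mathcal C$ all pairs $q,q'$ as in the theorem are joined by discrete trajectories of $\tilde V$ with $S\le C_3\lambda^2$. By statement 1 of Section 3.1, these are discrete trajectories of $V$ with $|p^\pm|\le\Pi$. This proves the first assertion.

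For the second, choose a $c$ that occurs for infinitely many $h$, and apply Lemma 2.3 and (3.2). Finally, any two points lie in some ball $\{|q|\le k\}$. We go from the first to $c$, and from $c$ to the second by time reversal. □

We write $|B|$ for the Lebesgue measure of $B$, and $B_k=\{|q|\le k\}$.

**Corollary 3.5.** *Let $V\in C^2(\mathbf R^n)$ satisfy (1.4), and let $\tau>0$. For each $k\ge1$ there are $\delta,h_1>0$ such that*
$$P^2(q,B)\ge\delta\,|B\cap B_k|\qquad\text{for all }q\in B_k\text{ and all Borel sets }B.$$
*Here $P$ is the kernel of (1.3), or that of HMC with any step-size $h=\tau/N\le h_1$. In particular, the chain (1.3) obeys the Law of Large Numbers of Proposition 2.1.*

*Proof.* Let $O$ be the ball of radius $k$ around the point $c$ from Theorem 3.4. For $q\in B_k$, the endpoint map sends $\{|p|\le\Pi\}$ onto a set containing $O$. Its Lipschitz constant there is bounded uniformly in $q$ and in small $h$. On this set the Maxwell density is bounded below, and for small $h$ the acceptance probability is at least $1/2$.

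It follows that $P(q,B)\ge\delta'|B\cap O|$. By time reversal, $P(q',B)\ge\delta'|B\cap B_k|$ for $q'\in O$. Combining the two inequalities gives the assertion. □

## 4 A convex potential without one-step accessibility

From here on $n\ge2$, and the notation of Section 3 is released. We write $q=(x_1,\dots,x_n)$, $r=|q|$ and $\rho=(1+r^2)^{1/2}$.

The potential is a central one, to which we add steep walls that nearly confine the motion to the positive orthant, and a weak anisotropy. A fast trajectory that starts near the corner of the orthant is pushed away from every wall during its first flight. The anisotropy then gives it so much angular momentum that it misses the corner for a long time.

### 4.1 The potential

Fix $\gamma\in(0,1)$ and $0<\varepsilon\le(1-\gamma)^2/200$. Put
$$m=2+2\varepsilon,\qquad\nu=m/\gamma,\qquad\eta=10\varepsilon.$$

Let $\psi\in C^\infty(\mathbf R)$ satisfy $\psi(s)=|s|^\nu$ for $s\le-1$ and $\psi(s)=0$ for $s\ge1$. We require that $\psi''>0$ on $(-\infty,1)$ and that $\psi''$ decreases on a left neighbourhood of $1$. Such a function exists: on $[-1,1]$ the density $\psi''$ must have prescribed germs at the ends, mass $\nu$, and barycentre $-1+1/\nu\in(-1,1)$.

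For a small constant $\kappa>0$ define

$$V=\rho^m-1+\sum_{i=1}^nw(x_i,\rho)+G,\qquad w(x,\rho)=\kappa\rho^m\psi(x/\rho^\gamma),\qquad G=\frac\kappa2\,\rho^{-\eta}\sum_{i=1}^ni\,x_i^2. \tag{4.1}$$

With $s=x/\rho^\gamma$ we have $w_x=\kappa\rho^{m-\gamma}\psi'(s)$ and $w_\rho=\kappa\rho^{m-1}\chi(s)$, where $\chi=m\psi-\gamma s\psi'$. The function $\chi$ is supported in $[-1,1]$. Convexity gives $\psi\le(1-s)|\psi'|$ for $s\le1$, and therefore $|\chi|\le C|\psi'|$.

**Lemma 4.1.** *For small $\kappa$, the potential $V$ is uniformly convex and satisfies (1.4) with $\theta=2+\varepsilon$. Moreover, $V=O(|q|^\nu)$ and $|\nabla V|=o(V)$.*

*Proof.* We have
$$w_{xx}=\kappa\rho^{m-2\gamma}\psi'',\qquad w_{x\rho}=\kappa\rho^{m-1-\gamma}\chi',\qquad|w_{\rho\rho}|\le C\kappa\rho^{m-2}.$$
Near $s=1$ we have $|\psi'|\le(1-s)\psi''$. Since $\chi'=(m-\gamma)\psi'-\gamma s\psi''$ vanishes outside $[-1,1]$, it follows that $\chi'^2\le C\psi''$ everywhere.

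For small $\kappa$, the function $\rho^m/(2n)+w(x,\rho)$ is therefore convex in $(x,\rho)$ and increasing in $\rho$. As $\rho$ is convex in $q$, the function $\rho^m/(2n)+w(x_i,\rho)$ is convex in $q$. The remainder $\rho^m/2-1+G$ has Hessian at least $(1-C\kappa)I$.

Next,
$$xw_x+\rho w_\rho=mw+(1-\gamma)\kappa\rho^ms\psi'\ge mw-C\kappa\rho^m.$$
This yields $\langle q,\nabla V\rangle\ge mV-C\kappa\rho^m-C\rho^2$, and hence (1.4). The last two assertions follow from $\psi\le C(1+|s|^\nu)$ and $|\psi'|\le C(1+\psi)$. □

### 4.2 Almost conserved quantities

Fix $K>0$ and $T\ge1$. We consider trajectories on $[0,T]$ with large energy $E$ that start in the orthant
$$\mathcal O_K=\{q:\ x_i\le K\text{ for all }i\}.$$
The relevant scales are
$$R=E^{1/m},\qquad\omega=R^\varepsilon,\qquad D=R^\gamma=E^{1/\nu}.$$
They are the amplitude, the frequency and the width of the walls. Note that $\sqrt E=\omega R$. The symbol $\lesssim$ hides constants that depend only on $V$, $K$ and $T$.

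Put $W_i=w(x_i,\rho)$, $f_i=-w_x(x_i,\rho)\ge0$ and $g_i=w_\rho(x_i,\rho)$. Further, put $a=m\rho^{m-2}$ and $b=2(\rho^m-1)/r^2$, so that $2\rho^{m-2}\le b\le a$. The equations of motion are

$$\ddot x_i=-k_ix_i+f_i,\qquad k_i=a+i\kappa\rho^{-\eta}-\eta G/\rho^2+\sum_lg_l/\rho. \tag{4.2}$$

Conservation of energy gives $\rho\lesssim R$ and $x_i\ge-C_*D$. We take $C_*$ so large that $f_i$, $g_i$ and $W_i$ vanish unless $|x_i|\le C_*D$. The properties of $\psi$ and $\chi$ then yield

$$\begin{gathered}W_i+|x_i|f_i\lesssim Df_i,\qquad|g_i|\lesssim Df_i/\rho,\qquad|g_i|/\rho\lesssim\omega^2,\\ a+|k_i|\lesssim b\lesssim\omega^2,\qquad|k_i-a|\lesssim\rho^{-\eta}+\sum_l|g_l|/\rho.\end{gathered} \tag{4.3}$$

For $i\ne j$ define

$$\begin{gathered}A_i=\dot x_i^2+2W_i,\qquad X_i=A_i+bx_i^2,\qquad L_{ij}=x_i\dot x_j-x_j\dot x_i,\\ J_{ij}=x_i^2A_j+x_j^2A_i-2x_i\dot x_i\,x_j\dot x_j,\\ M_{ij}=x_i\dot x_i(A_j-bx_j^2)-x_j\dot x_j(A_i-bx_i^2).\end{gathered}$$

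Without walls, the $X_i$ are the diagonal entries of an analogue of Fradkin's tensor for the harmonic oscillator [20]. They satisfy $\sum X_i=2E-2G$. The quantity $J_{ij}$ replaces $L_{ij}^2$. The quantity $M_{ij}$ is a signed version of the angular momentum that is not reversed by collisions with the walls.

**Lemma 4.2.** *We have $|L_{ij}|\le\sqrt{J_{ij}}$, $|M_{ij}|\le3\sqrt{J_{ij}X_iX_j}$ and*

$$\Big||x_i|\sqrt{X_j}-|x_j|\sqrt{X_i}\Big|\le\sqrt{J_{ij}}\le|x_i|\sqrt{X_j}+|x_j|\sqrt{X_i}. \tag{4.4}$$

*For $r>0$, put $\vartheta_i=x_if_i-2W_i$ and $d_i=\dot x_i-x_i\dot r/r=\sum_{l\ne i}x_lL_{li}/r^2$. Then*

$$\dot X_i=-2(a-b)x_id_i-2(k_i-a)x_i\dot x_i+2\dot\rho g_i, \tag{4.5}$$

$$\dot J_{ij}=2(k_i-k_j)x_ix_jL_{ij}+2\dot\rho(x_i^2g_j+x_j^2g_i)-2(x_j\dot x_j\vartheta_i+x_i\dot x_i\vartheta_j), \tag{4.6}$$

$$\begin{aligned}\dot M_{ij}={}&(k_i-k_j)(x_j^2X_i-J_{ij})+(k_j-a)(x_j^2X_i-x_i^2X_j)\\&+(a-b)\big[2x_j^2W_i-2x_i^2W_j-L_{ij}(x_jd_i+x_id_j)\big]\\&+\vartheta_i(A_j-bx_j^2)-\vartheta_j(A_i-bx_i^2)+2\dot\rho(x_i\dot x_ig_j-x_j\dot x_jg_i).\end{aligned} \tag{4.7}$$

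*Proof.* The first two inequalities follow, by Cauchy–Schwarz, from
$$J_{ij}=L_{ij}^2+2x_i^2W_j+2x_j^2W_i,$$
$$M_{ij}=L_{ij}(\dot x_i\dot x_j+bx_ix_j)+2x_i\dot x_iW_j-2x_j\dot x_jW_i.$$
By definition, $\sqrt{J_{ij}}$ lies between the absolute difference and the sum of $|x_i|\sqrt{A_j}$ and $|x_j|\sqrt{A_i}$. Adding $bx_i^2x_j^2$ to the squares of these two numbers gives (4.4).

From (4.2) we obtain
$$\dot A_i=-2k_ix_i\dot x_i+2\dot\rho g_i,\qquad\frac d{dt}(x_i\dot x_i)=A_i-k_ix_i^2+\vartheta_i,\qquad\dot b=2(a-b)\frac{\dot r}r.$$
These give (4.5) and (4.6) directly.

They also show that $\dot M_{ij}$ is the last line of (4.7) plus
$$(k_j-b)(x_j^2A_i-x_i^2A_j)+\dot b\,x_ix_jL_{ij}+(k_i-k_j)\big(bx_i^2x_j^2-x_i^2A_j+2x_i\dot x_ix_j\dot x_j\big).$$
The last bracket equals $x_j^2X_i-J_{ij}$. To finish, write $k_j-b=(k_j-a)+(a-b)$ and use $x_j^2\dot x_i^2-x_i^2\dot x_j^2=-L_{ij}(x_j\dot x_i+x_i\dot x_j)$. □

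### 4.3 The first flight

Put $t_0=\omega^{-17}$, $t_1=\omega^{-2}$ and $\xi_i=\sqrt{X_i(t_0)}$. Since $G=o(E)$, the largest of the $\xi_i$ is of order $\sqrt E$.

**Lemma 4.3.** *For large $E$ we have $r(t)\ge t\sqrt E$ on $[t_0,t_1]$. Moreover, for every $i$,*
$$\xi_i\ge\tfrac12\omega^{40}D,\qquad|x_i(t_0)|\lesssim t_0\xi_i.$$

*Proof.* On $[0,t_1]$ we have $r\lesssim D+t\sqrt E$, hence $\omega^2r^2=o(E)$. Integrating (4.2) gives $\int_0^{t_1}f_i\,dt\lesssim\sqrt E$. By (4.3),
$$\frac{d^2}{dt^2}\frac{r^2}2=2E-2V+\langle q,\ddot q\rangle\ge(2-o(1))E-CD\sum_if_i.$$
Integrating twice, we find $r^2\ge(2-o(1))Et^2-CD\sqrt E\,t$. Therefore
$$r(t)\ge t\sqrt E\qquad\text{for }C'D/\sqrt E\le t\le t_1. \tag{4.8}$$

Put $\ell=R\,\omega^{-40/(1-\gamma)}$ and $t_e=\ell/\sqrt E$. Then $t_e\le t_0$, and the bound on $\varepsilon$ gives $\ell/D\to\infty$. So (4.8) applies on $[t_e/2,t_1]$, which proves the first assertion.

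Let $v$ be the maximum of $\dot x_i$ on $[0,t_0]$, and suppose that $v\le\omega^{40}D$. On $[0,t_e]$ we then have
$$x_i\le K+\omega^{40}Dt_e=K+\ell^\gamma/\omega,$$
and in particular $|x_i|\lesssim D$. On $[t_e/2,t_e]$ we have $\rho\ge\ell/2$. Hence $x_i/\rho^\gamma\le1/2$ and $f_i\gtrsim\ell^{m-\gamma}$ on this interval.

Insert these bounds and (4.2) into
$$\int_{t_e/2}^{t_e}(t-t_e/2)\,\ddot x_i\,dt=\tfrac12t_e\dot x_i(t_e)-x_i(t_e)+x_i(t_e/2).$$
This gives $\ell^{m-\gamma}t_e^2\lesssim D$. On the other hand,
$$\ell^{m-\gamma}t_e^2=R^{2-\gamma}(\ell/R)^{m+2-\gamma}\ge R^{2-\gamma}\omega^{-200/(1-\gamma)}\ge R,$$
which is a contradiction for large $E$.

Thus $v>\omega^{40}D$, and $|x_i|\lesssim D+vt_0\lesssim vt_0$ on $[0,t_0]$. Since $f_i\ge0$, (4.2) yields $\dot x_i(t_0)\ge v-C\omega^2t_0^2v\ge v/2$. Hence $\xi_i\ge v/2$, and both remaining assertions follow. □

### 4.4 Absence of returns

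We normalize by setting
$$\hat X_i=X_i/\xi_i^2,\qquad\hat J_{ij}=J_{ij}/(\xi_i\xi_j)^2,\qquad\hat M_{ij}=M_{ij}/(\xi_i\xi_j)^2.$$

**Lemma 4.4.** *For large $E$ we have $r(t)\gtrsim\omega^{23}D$ on $[t_1,T]$.*

*Proof.* We use a continuity argument. Let $t_*\in(t_0,T]$ be such that, for all $i\ne j$,

$$\tfrac12\le\hat X_i\le2\ \text{ on }[t_0,t_*],\qquad\hat J_{ij}\ge\omega^{-34}\ \text{ on }[t_1,t_*). \tag{4.9}$$

The second interval may be empty. We shall show that both conditions hold strictly up to and including $t_*$. It then follows that we may take $t_*=T$. All integrals below are over $[t_0,t_*]$.

*Step 1: distance from the corner.* For $t\ge t_1$, (4.4) and (4.9) give
$$|x_i|/\xi_i+|x_j|/\xi_j\gtrsim\omega^{-17}.$$
For $t\le t_1$ we have $r\ge\omega^{-17}\sqrt E$. Together with Lemma 4.3 this shows that

$$r\gtrsim\omega^{23}D\ \text{ throughout},\qquad r\gtrsim\omega^{-17}\max_{j\ne i}\xi_j\ \text{ whenever }|x_i|\le C_*D. \tag{4.10}$$

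In particular, the lemma follows once $t_*=T$.

*Step 2: occupation times.* By (4.9), we have $|x_i|+|\dot x_i|\lesssim\xi_i$ and $|k_ix_i|\lesssim b|x_i|\lesssim\omega\xi_i$. As $f_i\ge0$, integration of (4.2) gives
$$\int f_i+\int|\ddot x_i|\lesssim\omega\xi_i.$$
Let $[x]_u$ denote $x$ truncated to $[-u,u]$. Integrating the derivative of $[x_i]_u\dot x_i$ and using $W_i\lesssim Df_i$, we get
$$\int A_i\,\mathbf 1_{\{|x_i|\le u\}}\lesssim u\,\omega\xi_i\qquad(u\ge D).$$

On $\{|x_i|\le C_*D\}$ we have $A_i\ge\xi_i^2/4$. The time spent in this set is therefore $O(\omega D/\xi_i)=O(\omega^{-39})$.

On $\{r\le cR\}$, with a small $c>0$, we have $\sum A_i\ge E$. The time spent in $\{r\le u\}$ is therefore $O(u/R)$ for all $u\ge D$. Put $\sigma=R^{-\eta}=\omega^{-10}$. A dyadic decomposition of the range $D\le r\lesssim R$ yields

$$\int\rho^{-\eta}\lesssim\sigma,\qquad\int\frac{\sqrt E}r\lesssim\omega\log R. \tag{4.11}$$

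*Step 3: the wall terms.* Put
$$e=\sum_i\left(\frac{Df_i+|\dot\rho g_i|}{\xi_i^2}+\frac{|g_i|}\rho\right).$$
By Step 2, the terms $Df_i/\xi_i^2$ and $|g_i|/\rho$ have integrals $O(\omega^{-39})$ and $O(\omega^{-37})$. By (4.3) and (4.10),
$$\int\frac{|\dot\rho g_i|}{\xi_i^2}\lesssim\frac{\omega^{18}\sqrt E\,D}{\xi_i\max_{j\ne i}\xi_j}\lesssim\omega^{-22}.$$
Here we used that one factor in the denominator is $\gtrsim\sqrt E$ and the other is $\gtrsim\omega^{40}D$. Hence

$$\int e\lesssim\omega^{-22}. \tag{4.12}$$

*Step 4: upper bounds.* Lemma 4.3 and (4.4) give $\hat J_{ij}(t_0)\lesssim\omega^{-34}$. By (4.6),
$$\Big|\frac{d}{dt}\hat J_{ij}\Big|\lesssim\rho^{-\eta}\hat J_{ij}^{1/2}+e.$$
Using (4.11) and (4.12), we obtain $\sup\hat J_{ij}\lesssim\sigma(\sup\hat J_{ij})^{1/2}+\omega^{-22}$. Therefore

$$\hat J_{ij}\lesssim\sigma^2,\qquad|d_i|\lesssim\sigma\xi_i\sqrt E/r. \tag{4.13}$$

Now (4.5) gives
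$$\Big|\frac{d}{dt}\hat X_i\Big|\lesssim\omega^2\sigma\sqrt E/r+\rho^{-\eta}+e.$$
The integral of the right-hand side is $O(\omega^{-7}\log R)$. Thus $\hat X_i=1+o(1)$, which improves the first condition in (4.9).

*Step 5: the lower bound.* Let $t_*\ge t_1$ and $i>j$. Then $k_i-k_j=(i-j)\kappa\rho^{-\eta}\gtrsim\sigma$. By (4.4) and (4.13),
$$|x_j^2X_i-x_i^2X_j|\lesssim\sigma\xi_i^2\xi_j^2.$$
Using also $(a-b)x_j^2\lesssim\xi_j^2$ and (4.3), we deduce from (4.7) that

$$\frac{d}{dt}\hat M_{ij}\ge c\,\sigma\frac{x_j^2}{\xi_j^2}-C\left(\omega^2\sigma^2\frac{\sqrt E}r+\sigma\rho^{-\eta}+e\right).$$

The bracket has integral $O(\omega^{-17}\log R)$. Moreover, $|\hat M_{ij}(t_0)|\lesssim\omega^{-17}$ by Lemma 4.2.

To estimate the gain, apply (4.4) and (4.13) to all pairs $(l,j)$. This gives $r\lesssim\sqrt E\,(|x_j|/\xi_j+\sigma)$. By Lemma 4.3, it follows that $|x_j|/\xi_j\gtrsim t_1$ on $[t_1/2,t_1]$. This interval contributes at least $c\,\sigma t_1^3=c\,\omega^{-16}$, and the gain is nonnegative at all other times.

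Since $\log R=o(\omega)$, we conclude that $\hat M_{ij}\gtrsim\omega^{-16}$ on $[t_1,t_*]$. Lemma 4.2 then gives $\hat J_{ij}\gtrsim\omega^{-32}$, which improves the second condition in (4.9). □

We arrive at our second result.

**Theorem 4.5.** *Let $n\ge2$ and $\nu_0>2$. There is a uniformly convex $V\in C^\infty(\mathbf R^n)$ that satisfies (1.4) and $V=O(|q|^{\nu_0})$, and that has the following property. For all $K,\tau>0$ there is an $E_1$ such that every trajectory of duration $\tau$ with both endpoints in $\mathcal O_K$ has energy less than $E_1$. Consequently, for every $\tau>0$:*

1. *From any $q\in\mathbf R^n$, only a bounded part of the orthant $\mathcal O_0$ can be reached in time $\tau$. In particular, $P(q,\cdot)$ vanishes on an unbounded open set, where $P$ is the kernel of (1.3).*
2. *For all $q,q'$, the set $F_q^{-1}(q')$ is compact. For each $q$, it is finite for almost every $q'$.*
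3. *For all $q\in\mathcal O_0$ outside a bounded set, no trajectory of duration $\tau$ leads from $q$ back to $q$.*

*Proof.* Choose $\gamma$ close to $1$ and $\varepsilon$ so small that $\nu\le\nu_0$. Take the potential (4.1), and let $T=\max(\tau,1)$.

For large $E$ we have $t_1\le\tau$, so Lemma 4.4 gives $|q(\tau)|\gtrsim\omega^{23}D$. If $q(\tau)\in\mathcal O_K$, then $-C_*D\le x_i(\tau)\le K$ for all $i$, and hence $|q(\tau)|\lesssim D$. These two bounds are incompatible for large $E$, which proves the energy bound.

Any two points lie in some $\mathcal O_K$, and the energy of a trajectory is at least the value of $V$ at either endpoint. This gives assertions 1 and 3, and the compactness in assertion 2. By Sard's theorem almost every $q'$ is a regular value of $F_q$, and then $F_q^{-1}(q')$ is also discrete. □

## 5 Algorithmic issues and related problems

**Spurious discrete solutions** By (2.3), the discrete action of a potential satisfying (1.4) attains its maximum for any prescribed endpoints. The discrete Hamilton principle is thus solvable in a single HMC step, for every step-size.

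This says nothing about the continuous system. Take the potential (4.1) and a pair of points that cannot be joined. By Lemma 2.3, the action of *every* discrete trajectory between them tends to infinity as $h\to0$. The one-step connections are then artifacts of the discretization. The two-step connections of Theorem 3.4 have bounded momenta and survive the limit.

**Superlinear boundary value problems** Theorem 4.5 shows that evenness cannot be replaced by convexity in the theorems of [12, 13], even in the plane.

Since $|\nabla V|=o(V)$, every translate of $V$ also satisfies (1.4), with a slightly smaller exponent. So the Dirichlet problem
$$\ddot u+\nabla V(q+u)=0,\qquad u(0)=u(\tau)=0,$$
is autonomous, convex and superlinear. It has a bounded solution set for every $q$, and no solution at all for suitable $q$.

**Open problems** The exponent $\theta$ in our example is close to $2$, and the proof does not extend to large $\theta$. Theorem 3.4 has no such restriction, but Lemma 3.1 uses the linear structure of the configuration space. Its extension to curved constraint manifolds and to singular potentials remains to be investigated.
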